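# Pair-Matching Bandits on Stochastic Block Models: A Cubic Threshold for Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pair matching, a learner sequentially queries $T$ pairs of agents in a stochastic block model and tries to stay inside clusters. For $K$ clusters and signal strength $s$, Giraud, Issartel, Lehéricy and Lerasle conjectured a statistical-computational gap: regret should become sublinear after about $K^2/s^2$ queries without computational limits, but only after $K^4/s^2$ queries in polynomial time. We refute the polynomial-time rate. An algorithm based on cluster-level estimators has regret $\tilde O(K^3/s^2+K\sqrt T/s)$. We then prove that the gap exists and that the exponent 3 is optimal, for constant edge probabilities and a vanishing fraction of agents outside the clusters. Specifically, under the planted clique conjecture, every efficient adaptive strategy has regret $(1-o(1))T$ for $T\le K^{3-\varepsilon}$. The same reduction gives the conjectured cubic query lower bound for detecting a planted dense subgraph with adaptive queries.

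## 1 Introduction

Pair matching [3] is a bandit problem whose arms are pairs of agents. Each arm can be pulled once, and its reward is the presence of an edge. Learning is possible only if the graph has structure, such as that of a stochastic block model (SBM). Giraud et al. [3] determined the optimal regret for two clusters. For $K$ clusters they conjectured, in our notation, the rates

$$
\min\Big\{T,\Big(\frac{K\log K}{s}\Big)^2+\frac{K\sqrt T}{s}\Big\}
\quad\text{and}\quad
\min\Big\{T,\Big(\frac{K^2}{s}\Big)^2+\frac{K\sqrt T}{s}\Big\} \tag{1}
$$

for unrestricted and polynomial-time strategies, respectively. The term $(K^2/s)^2$ is the cost of querying all pairs in a sample that reaches the Kesten–Stigum threshold.

An adaptive learner need not query all pairs in a sample, however. Adaptivity also obstructs hardness proofs. With many more than $K^2$ queries, the learner can touch so many agents that their full graph is easy to cluster. A reduction therefore cannot simply let it query a hard instance.

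Our techniques have analogues in the work of Xu et al. [12] on cooperative bandits over SBMs. They exploit the interchangeability of agents in a cluster in two ways. Observations are pooled into a cluster-level estimator, which divides the sample complexity by the cluster size. The graph is also contracted, so that one representative edge serves two whole groups. We ask: *can pooling and contraction determine how long an efficient pair-matching strategy must explore?*

### 1.1 Main Contributions

First, pooling gives an efficient algorithm with regret $\tilde O(K^3/s^2+K\sqrt T/s)$. Once $j$ members of a cluster are known, testing another agent becomes $j$ times cheaper, so every doubling of the known set has about the same cost. This refutes the second rate in (1) in its original model, with no complexity assumption.

Second, contraction gives a matching exponent in the lower bound. We simulate a large population with a small planted clique instance, each vertex of which represents many agents. The reduction covers all efficient adaptive strategies.

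Third, we obtain the cubic query lower bound for efficient adaptive detection of a planted dense subgraph, for independent membership in the planted set.

The regret lower bound has two restrictions. It assumes constant edge probabilities, and it needs a fraction $\eta\ge K^{-\varepsilon/6}$ of unaffiliated agents. We do not prove it for $\eta=0$.

**Table 1.** Results for constant edge probabilities.

| Strategies | Thm. | Unaffiliated fraction | Regret |
|---|---|---|---|
| Efficient | 6 | $[0,1/2]$ | $\tilde O(K^3+K\sqrt T)$ |
| Unrestricted | 7 | $[0,1/2]$ | $\tilde O(K^2+K\sqrt T)$ |
| Efficient, under Assumption 1 | 8 | $[K^{-\varepsilon/6},1/2]$ | $(1-o(1))T$ for $T\le K^{3-\varepsilon}$ |

**Paper Organization.** Sections 2–4 cover related work, the model and applications. Section 5 treats one hidden cluster, and Section 6 treats many. Section 7 concludes. Complete proofs are in the appendices.

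## 2 Related Work

**Bandits on Stochastic Block Models.** SBMs appear in online influence maximization [10] and cooperative bandits [12]. Neither work considers pair matching or computational limits. Our algorithm follows the outline of [3]: find a core, enlarge it, then exploit it. The new step is the construction of the core. Efficient clustering with noisy queries, as in [9], likewise starts from a core, found in a fully queried sample.

**Planted Subgraphs with Few Queries.** Suppose a fraction $1/M$ of the vertices is planted. About $M^2$ queries are necessary and sufficient without computational limits [6, 11], and about $M^3$ suffice in polynomial time [6, 8]. Huleihel et al. [6] conjectured that the intermediate regime is hard. The closest lower bounds we know concern non-adaptive algorithms. They cover rectangular query patterns under the planted clique conjecture [8], and low-degree tests [13].

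**Reductions from Planted Clique.** We borrow three tools: random assignment of agents to parent vertices [2], edge cloning [1], and embedding into a larger random graph together with an entropy-based concentration argument [5]. Our addition is a treatment of agents that the learner queries too often to be simulated. It includes a proof that an efficient learner cannot choose these agents much better than at random.

## 3 Problem Formulation

**Definition 1 (Stochastic Block Model).** Let $K\ge2$, $0<q<p\le1$ and $0\le\eta\le1/2$. Agents $1,2,\dots$ have independent hidden labels. Each of the labels $1,\dots,K$ has probability $(1-\eta)/K$. The label $0$, meaning unaffiliated, has probability $\eta$. A pair is *good* if its agents share a nonzero label. Given the labels, the edges $A_{uv}$ are independent, with law $\mathrm{Ber}(p)$ on good pairs and $\mathrm{Ber}(q)$ elsewhere.

A strategy knows $K,p,q,T$ and adaptively queries $T$ distinct pairs. Its regret $R_T$ is the expected number of queried pairs that are not good. It thus discovers $pT-(p-q)R_T$ edges on average. We write

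$$\Delta=p-q,\qquad s=\Delta^2/p.$$

For bounded $p/q$, this agrees with the signal strength of [3] up to constants.

After renaming agents in order of first appearance, we may assume that only agents $1,\dots,2T$ are used. The model of [3] has $\eta=0$ and exactly balanced clusters in a finite population. If that population has at least $2T^3$ agents, coupling sampling with and without replacement shows that the two regrets differ by at most one.

*Efficient* means randomized polynomial time, with polynomial advice allowed. We ignore exponentially small rounding errors in sampling. Let $G(N,q_0,k)$ be the random graph $G(N,q_0)$ with a clique added on $k$ uniformly chosen vertices.

**Assumption 1 (Planted Clique Conjecture).** Fix $q_0\in(0,1/2]$ and $\gamma>0$. Along any sequence with $N\to\infty$ and $k\le N^{1/2-\gamma}$, no efficient test distinguishes $G(N,q_0,k)$ from $G(N,q_0)$ with error probabilities summing to at most $1/3$.

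## 4 Real-world Applications

**Matching Platforms.** A platform learns whether two users are compatible only by pairing them. Our bounds describe how long its cold start lasts as the number of user types grows.

**Interaction Screening.** Each assay tests one pair of proteins, and clusters represent functional modules. Unaffiliated agents are proteins that belong to no module.

## 5 Single Cluster

**Definition 2 (Single-Cluster Model).** Under the law $P$, each agent is independently *special* with probability $\rho=1/M$. Edges are independently $\mathrm{Ber}(p)$ between special agents and $\mathrm{Ber}(q)$ elsewhere.

Fix $p,q$ and $\alpha\in(0,1/5]$, and let $M\to\infty$. Consider a $\mathrm{poly}(M)$-time strategy that makes at most $T\le M^{3-5\alpha}$ queries among $n=2T$ agents. Set

$$
D=\lceil M^{2-4\alpha}\rceil,\quad X=\lceil M^{1-2\alpha}\rceil,\quad k=\lceil M^{1-\alpha}\rceil,\quad N=\lceil M^{2-5\alpha/4}\rceil,
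$$

$$
b=\lceil1/\alpha\rceil,\qquad q_0=\min\{1/2,(q/p)^{b^2}\}.
$$

An agent becomes *heavy* at the $D$-th query involving it. The number of heavy agents is at most $2T/D\le H:=2M^{1-\alpha}$.

For a set $S$ of *marked* agents, let $P_S$ be $P$ conditioned on all of $S$ being special. Let $Q_S$ be the same model, except that all edges with both ends outside $S$ are independent $\mathrm{Ber}(q)$. Under either law, for each $w\notin S$, the vector $a_w=(A_{uw})_{u\in S}$ has distribution

$$
(1-\rho)\,\mathrm{Ber}(q)^{\otimes S}+\rho\,\mathrm{Ber}(p)^{\otimes S}. \tag{2}
$$

The posterior probability that $w$ is special, given $a_w$, satisfies

$$
\pi_w\le2\rho\,(p/q)^{|S|}. \tag{3}
$$

For bounded $|S|$ and large $M$, this is at most $k/N$.

### 5.1 Algorithm

**Algorithm 1 (Contraction).** The input is a graph $G$ on $[N]$ and a marked set $S$.

1. Draw the edges inside $S$ from $\mathrm{Ber}(p)$. Draw each $a_w$ independently from (2).
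2. Independently for each $w\notin S$, with probability $\pi_wN/k$, give $w$ a uniformly random *representative* $h(w)\in[N]$.
3. Give each pair of vertices of $G$ a stack of $b^2$ bits. If the pair is an edge, draw the stack from $\mathrm{Ber}(p)^{\otimes b^2}$. Otherwise draw it from
$$\big(\mathrm{Ber}(q)^{\otimes b^2}-q_0\,\mathrm{Ber}(p)^{\otimes b^2}\big)/(1-q_0).$$
4. Run the strategy, answering queries that touch $S$ from step 1. If two unmarked agents have distinct representatives whose stack is not exhausted, answer with its next bit. In all other cases, answer with a fresh $\mathrm{Ber}(q)$ bit.

The choice of $q_0$ makes the measure in step 3 nonnegative.

### 5.2 Analysis

A *checkable event* is specified by an efficient predicate. It occurs at time $t$ if the predicate holds for the first $t$ queries and answers. We write $Q_S(E)$ for the probability that $E$ occurs at some time. A run is *$S$-sparse* at time $t$ if at most $X$ of its first $t$ queries join two special agents outside $S$.

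In the following lemmas, $R$, $c$ and the polynomial time bounds are fixed, and $M$ is sufficiently large. The first lemma extends Assumption 1 to rare events.

**Lemma 1.** *Under Assumption 1, suppose an efficient test accepts $G(N,q_0,k)$ with probability $a_1\ge M^{-c}$ and accepts $G(N,q_0)$ with probability $a_0$. Then $a_1\le20a_0$.*

The second lemma removes the hidden cluster, apart from its marked members.

**Lemma 2.** *Under Assumption 1, for $|S|\le R$ and every checkable event $E$,*

$$P_S(E\text{ occurs while the run is }S\text{-sparse})\le40\,Q_S(E)+M^{-c}.$$

The third lemma removes a mark.

**Lemma 3.** *Let $u\in S$ and $|S|\le R$. Suppose $E$ is determined by the transcript up to and including the $D$-th query involving $u$, or by the whole transcript if there is no such query. Then, for a constant $C=C(p,q,R)$,*

$$Q_S(E)\le C\,Q_{S\setminus\{u\}}(E)+e^{-M^\alpha}.$$

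Let $\Gamma_t$ be the graph of pairs queried by time $t$ whose ends are both special and not heavy at time $t$. Let $\tau_r$ be the first time at which at least $r$ special agents are heavy or $\Gamma_t$ has at least $X$ edges. Set $\tau_r=\infty$ if neither happens.

**Theorem 4.** *Under Assumption 1, for every fixed integer $r\ge1$, we have $P(\tau_r<\infty)=O(M^{-\alpha r})$.*

*Proof Sketch.* At time $\tau_r$, the special agents include $r$ heavy agents, many small stars, or many small matchings. We mark one such configuration and apply Lemmas 2 and 3. Counting configurations shows that each alternative is rare. See Appendix B.1. ∎

**Corollary 5.** *Fix $p,q$ and $\varepsilon>0$. Under Assumption 1, as $M\to\infty$, no efficient test with at most $M^{3-\varepsilon}$ adaptive queries distinguishes $P$ from a graph of independent $\mathrm{Ber}(q)$ edges with error probabilities summing to at most $1/4$.*

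**Discussion on rare events.** Detection needs only $r=1$. A pair-matching strategy may succeed in any one of $K$ clusters, so we must also exclude success probabilities of order $1/K$ in a given cluster. Larger values of $r$ do this.

## 6 Multiple Unknown Clusters

### 6.1 Algorithm

Assume $T\ge3$. Let $L=\lceil\ln T\rceil$, and let $J$ be the least power of two that is at least $70L/s$. The algorithm stops as soon as its budget is spent.

**Algorithm 2 (Pooled Matching).**

*Burn-in period.* Start with a core $S$ consisting of one fresh agent. While $j=|S|<J$:

1. Take $16L$ batches of $m_j=\lceil64(K^2/(js^2)+K/s)\rceil$ fresh *witnesses*, and take $32Kj$ fresh *candidates*.
2. Query each witness against every core member and every candidate.
3. For each candidate $v$, average
$$Y_{vw}=(A_{vw}-q)\sum_{u\in S}(A_{uw}-q)$$
over the witnesses $w$ in each batch. Accept $v$ if the median of these averages is at least $j\Delta^2/(4K)$.
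4. Add the first $j$ accepted candidates to $S$. If there are fewer than $j$, restart the burn-in period.

*Learning period.* Query fresh candidates against all of $S$, accepting those with at least $J(p+q)/2$ edges to it. After accepting $\lceil\sqrt{2T}\rceil+1$ candidates, spend the remaining budget on pairs among them.

### 6.2 Regret Analyses

**Theorem 6.** *For all parameters in Definition 1, Algorithm 2 is efficient and satisfies, with a universal constant $C$,*

$$R_T\le C\Big(\frac{K^3L^2}{s^2}+\frac{K\sqrt T\,L}{s}\Big).$$

*Proof Sketch.* The mean of $Y_{vw}$ is of order $j\Delta^2/K$ if $v$ is in the core's cluster, and zero otherwise. Its second moment is at most $jp^2(1+js/K)$. The cost per candidate therefore falls as the number of candidates grows. See Appendix B.3. ∎

**Comparison with the conjecture.** Take constant $p,q$, $\eta=0$ and $T=K^4$. The second rate in (1) is of order $T$, whereas Theorem 6 gives $O(T^{3/4}\log^2T)$.

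Exhaustive search needs fewer queries, as anticipated in [3]. We include the statement so that both sides of the gap are proved in one model.

**Theorem 7.** *For fixed $p,q$, there is a strategy with $R_T=O(K^2L^2+K\sqrt T\,L)$.*

*Proof Sketch.* Query a square block with $O(KL)$ agents per side, and take the core from its densest sub-block of side $O(L)$. See Appendix B.4. ∎

**Theorem 8.** *Fix $p,q$ and $\varepsilon\in(0,1/2]$. Let $K^{-\varepsilon/6}\le\eta\le1/2$ and $T\le K^{3-\varepsilon}$. Under Assumption 1, every $\mathrm{poly}(K)$-time strategy has*

$$R_T\ge\big(1-O(K^{-\varepsilon/10})\big)\,T.$$

*Proof Sketch.* One cluster together with the unaffiliated agents forms a single-cluster model. Theorem 4 bounds its good queries between non-heavy agents. Heavy agents are too few to supply many more. See Appendix B.5. ∎

**Discussion on the gap.** Take constant $p,q$ and, for example, $\eta=1/\log K$. Sublinear regret is attainable at $T=K^{2+\varepsilon}$. Under Assumption 1, its onset for efficient strategies is at $T=K^{3\pm o(1)}$.

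## 7 Conclusion and Future Work

Pooling refutes the conjectured quartic exploration cost of efficient pair matching. Contraction shows that the cubic cost is optimal under the conditions of Theorem 8.

Two questions remain. The first is the optimal joint dependence on $K$ and $s$ as $s\to0$. The second is the lower bound at $\eta=0$. There, every agent must belong to a hidden cluster, and we know of no suitable reduction from planted clique even without adaptivity; see [7] for the related planted coloring problem.

## A Proof of Lemmas

We use the standard inequalities of Pinsker, Hoeffding, Bernstein and Azuma; see [4].

### A.1 Proof of Lemma 1

By permuting the input at random, we may assume that the test is invariant under relabeling. Put $N_0=\lceil M^{2-3\alpha/2}\rceil$. Then $k\le N_0^{1/2-\gamma}$ for a fixed $\gamma>0$, and $N_0/N=O(M^{-\alpha/4})$.

Given a graph $G_0$ on $N_0$ vertices, extend it to $N$ vertices with fresh $\mathrm{Ber}(q_0)$ edges. Let $f(G_0)$ be the probability that the test accepts the extension. The mean of $f$ is $a_0$ under $G(N_0,q_0)$ and $a_1$ under $G(N_0,q_0,k)$.

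We show that $f$ concentrates in the planted case. Let $\nu$ be the planted law on $N$ vertices with clique $[k]$. It is a product measure on the pairs not contained in $[k]$. Let $\nu'$ be this law conditioned on acceptance. Its density is at most $1/a_1$, so $\mathrm{KL}(\nu'\|\nu)\le c\ln M$.

For $U\supseteq[k]$ with $|U|=N_0$, the marginal $\nu'_U$ on the pairs inside $U$ has density $f(G[U])/a_1$ with respect to $\nu_U$. Order the non-clique pairs, and use the chain rule to write $\mathrm{KL}(\nu'\|\nu)=\sum_e\kappa_e$ with $\kappa_e\ge0$. Since $\nu$ is a product measure, convexity shows that conditioning on fewer earlier pairs cannot increase a term. Hence

$$\mathrm{KL}(\nu'_U\|\nu_U)\le\sum_{e\subseteq U}\kappa_e.$$

The left side does not depend on $U$, by symmetry. A uniformly random $U$ contains each non-clique pair with probability at most $N_0/N$. Averaging over $U$ and applying Pinsker's inequality gives, in the planted case,

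$$\mathbb E\,|f(G_0)/a_1-1|\le\sqrt{2c\,(N_0/N)\ln M}=o(1).$$

Suppose $a_1>20a_0$ along a sequence $M\to\infty$. Then $f\ge3a_1/4$ with probability $1-o(1)$ in the planted case. In the null case, Markov's inequality gives $\Pr(f\ge a_1/4)\le1/5$. Estimate $f$ from $\lceil M^{2c+1}\rceil$ independent extensions, and compare the estimate with $a_1/2$. This efficient test has total error at most $1/5+o(1)$, contradicting Assumption 1.

Since advice is allowed, the conclusion holds uniformly over all tests with a given polynomial time bound. ∎

### A.2 Proof of Lemma 2

Consider the test that runs Algorithm 1 and accepts if $E$ occurs.

If $G\sim G(N,q_0)$, all stack bits are independent $\mathrm{Ber}(q)$. The transcript then has law $Q_S$, so $a_0=Q_S(E)$.

Now let $G$ have planted clique $\mathcal C$, and condition on $\mathcal C$. The stack bits are independent, with law $\mathrm{Ber}(p)$ inside $\mathcal C$ and $\mathrm{Ber}(q)$ elsewhere. Call $w\notin S$ special if it has a representative in $\mathcal C$. Given $a_w$, this has probability $\pi_w$. Thus the special agents and the vectors $a_w$ have their joint law under $P_S$.

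Call a query *faulty* if it joins two unmarked special agents whose representatives coincide or whose stack is exhausted. Define an ideal run by answering faulty queries with fresh $\mathrm{Ber}(p)$ bits. It agrees with the actual run before the first faulty query.

Given steps 1 and 2, each ideal answer outside $S$ is a fresh bit whose mean depends only on which agents are special. The ideal run therefore has law $P_S$. Moreover, given its transcript and the special set, the representatives of the unmarked special agents are independent and uniform in $\mathcal C$.

Fix a transcript and special set for which $E$ occurs while the run is $S$-sparse, and take the first such time. Up to that time, at most $X$ queries join unmarked special agents, and they involve at most $2X$ agents. There are two ways a fault can arise.

- One of these queries has equal representatives. This has probability at most $X/k=o(1)$.
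- Some vertex represents more than $b$ of these agents. This has probability at most $k(2X/k)^{b+1}=o(1)$.

If neither happens, each stack inside $\mathcal C$ is used at most $b^2$ times, so no query is faulty.

Hence $a_1$ is at least half the probability in the statement. Either that probability is below $M^{-c}$, or Lemma 1 with exponent $c+1$ bounds it by $40a_0$. ∎

### A.3 Proof of Lemma 3

Let $S'=S\setminus\{u\}$. The edges not touching $u$ have the same joint law under $Q_S$ and $Q_{S'}$. Condition on these edges and on the strategy's coins.

Next reveal the edges from $u$ to $S'$. Their law is $\mathrm{Ber}(p)^{\otimes S'}$ under $Q_S$ and the mixture (2) under $Q_{S'}$. Their likelihood ratio is at most $2(p/q)^R$.

The remaining edges $A_{uw}$, for $w\notin S$, are conditionally independent under both laws. Their means are $q$ under $Q_{S'}$ and $q+\Delta\pi'_w$ under $Q_S$. Here $\pi'_w$ is the posterior probability that $w$ is special given its edges to $S'$, which is $O(\rho)$ by (3).

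Each query of such an edge changes the log-likelihood ratio by $O(\rho)$, with conditional mean $O(\rho^2)$ under $Q_S$. At most $D$ such queries are made before $E$ is determined, and $D\rho^2=O(M^{-4\alpha})$. By Azuma's inequality, their total contribution exceeds one with $Q_S$-probability at most $\exp(-\Omega(M^{4\alpha}))$.

Outside this event, the full likelihood ratio is at most $2e(p/q)^R$. A change of measure proves the claim. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 4

Write $\tau=\tau_r$, and set

$$\ell=r+\lceil2/\alpha\rceil,\qquad R=r+2\ell,\qquad d=M^{1-3\alpha}.$$

Constants below may depend on $p,q,\alpha,r$. Every sum has $O(n^R)=O(M^{3R})$ terms. We apply Lemma 2 with $c=3R+r$, so the additive errors from Lemmas 2 and 3 total $O(M^{-r})$.

**Counting heavy agents.** For a tuple $B=(u_1,\dots,u_j)$ of distinct agents, let $F_B$ be the checkable event that they have all become heavy in this order, with ties broken by index. For empty $B$, the event always holds.

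The event $F_B$ is determined by the $D$-th query involving $u_j$, so Lemma 3 removes the mark on $u_j$. Also, with $B'=(u_1,\dots,u_{j-1})$,

$$\sum_{u_j}\mathbf 1\{F_B\}\le H\,\mathbf 1\{F_{B'}\}.$$

Induction on $j\le r$ gives

$$
\sum_{|B|=j}\rho^j\,Q_B(F_B)=O\big((\rho H)^j\big)=O(M^{-\alpha j}). \tag{4}
$$

**Sparsity at the stopping time.** On $\{\tau<\infty\}$, list the special heavy agents at time $\tau$ in the order in which they became heavy. Let $B^*$ be this list, truncated to length $r$. It contains every special agent that was heavy before time $\tau$.

Every earlier query between special agents outside $B^*$ therefore belongs to $\Gamma_{\tau-1}$, which has fewer than $X$ edges. So the run is $S$-sparse at time $\tau$ for every $S\supseteq B^*$.

**Case 1: $|B^*|=r$.** A given $r$-tuple is entirely special with probability $\rho^r$. By Lemma 2 and (4), this case has probability at most

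$$\sum_{|B|=r}\rho^r\,P_B(F_B\text{ occurs while }B\text{-sparse})=O(M^{-\alpha r}).$$

In the remaining cases $|B^*|<r$, so $\Gamma_\tau$ has $X$ edges and contains no agent of $B^*$. We count two kinds of ordered tuples $W$ of distinct agents. A *star* is a center with $\ell$ leaves, and a *matching* consists of $\ell$ disjoint pairs.

For $W$ disjoint from $B$, let $E_{B,W}$ be the checkable event that $F_B$ has occurred, the $\ell$ pairs of $W$ have been queried, and no agent of $W$ is yet heavy. Lemma 3 applies to this event for each agent of $W$. Applying Lemma 2 and then removing the marks on $W$ one at a time yields

$$
P_{B\cup W}\big(E_{B,W}\text{ occurs while }(B\cup W)\text{-sparse}\big)\le C\,Q_B(E_{B,W})+O(M^{-c}). \tag{5}
$$

**Case 2: $\Gamma_\tau$ has a vertex of degree at least $d$.** Then $\Gamma_\tau$ contains at least $(d/2)^\ell$ stars $W$. For each of them, all of $B^*\cup W$ is special and the event on the left of (5) holds with $B=B^*$.

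In any run, the leaves of a star satisfying $E_{B,W}$ are among the first $D$ partners of its center. Thus

$$\sum_W\mathbf 1\{E_{B,W}\}\le nD^\ell\,\mathbf 1\{F_B\}.$$

Multiply (5) by $\rho^{|B|+\ell+1}$ and sum over $W$ and $|B|<r$. By (4),

$$(d/2)^\ell\,P(\text{Case 2})\le C\,n\rho\,(\rho D)^\ell+O(M^{-r}).$$

Since $n\rho\le2M^2$ and $\rho D/d=O(M^{-\alpha})$, this case has probability $O(M^{2-\alpha\ell}+M^{-r})=O(M^{-\alpha r})$.

**Case 3: all degrees in $\Gamma_\tau$ are below $d$.** Each chosen edge excludes fewer than $2d$ edges. So $\Gamma_\tau$ contains at least $(X-2\ell d)^\ell\ge(X/2)^\ell$ matchings.

In any run, $\sum_W\mathbf 1\{E_{B,W}\}\le(2T)^\ell\,\mathbf 1\{F_B\}$. The same summation, with weights $\rho^{|B|+2\ell}$, gives

$$(X/2)^\ell\,P(\text{Case 3})\le C\,(2\rho^2T)^\ell+O(M^{-r}).$$

Since $\rho^2T/X\le M^{-3\alpha}$, this case also has probability $O(M^{-\alpha r})$. ∎

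### B.2 Proof of Corollary 5

Take $\alpha=\min\{\varepsilon,1\}/5$ and $r=1$. By Theorem 4, with probability $1-o(1)$ no special agent becomes heavy and the entire run is $\varnothing$-sparse.

Run Algorithm 1 with $S=\varnothing$. By the coupling in Appendix A.2, its transcript on $G(N,q_0,k)$ is within $o(1)$ in total variation of the transcript under $P$. On $G(N,q_0)$, its answers are independent $\mathrm{Ber}(q)$. A test with total error at most $1/4$ would therefore contradict Assumption 1. ∎

### B.3 Proof of Theorem 6

We may assume $T\ge1/s$, since otherwise the bound exceeds $T$. Consider an ideal run in which every acceptance decision is correct. A core consisting of one unaffiliated agent accepts nobody. The course of this run depends only on the labels of the initial agents and candidates. We condition on those labels when bounding test errors.

**Burn-in tests.** Given a witness's label, the two factors of $Y_{vw}$ are independent. Both have nonzero mean only if the witness, the candidate and the core share a nonzero label. Thus $\mathbb EY_{vw}\ge j\Delta^2/(2K)$ for a candidate in the core's cluster, and $\mathbb EY_{vw}=0$ otherwise.

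Given the labels, $\mathbb E(A_{vw}-q)^2\le p$, and the sum over the core has variance at most $jp$. Hence

$$\mathbb EY_{vw}^2\le p\,(jp+j^2\Delta^2/K)=jp^2(1+js/K).$$

By Chebyshev's inequality, a batch average deviates from its mean by at least $j\Delta^2/(4K)$ with probability at most

$$\frac{16K^2(1+js/K)}{m_j\,j\,s^2}\le\frac14.$$

By Hoeffding's inequality, the median of $16L$ batches errs with probability at most $e^{-2L}\le T^{-2}$.

**Learning-period tests.** Suppose at least $3/4$ of the core lies in one cluster. A candidate's expected edge count is then at least $J\Delta/4$ from the threshold, on the correct side. Bernstein's inequality bounds the error probability by $e^{-Js/35}\le T^{-2}$.

At most $T$ tests are completed. The actual and ideal runs therefore agree except with probability $1/T$, which contributes at most one to the regret.

**Cost of the ideal run.** The initial agent is affiliated with probability at least $1/2$. Given this, the stage with core size $j$ has at least $16j$ suitable candidates in expectation, and fails with probability at most $e^{-7j}$. The expected number of burn-in attempts is thus at most three. Each attempt costs at most

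$$\sum_{j=1,2,4,\dots,J/2}33Kj\cdot16L\,m_j=O\Big(\frac{K^3L\log J}{s^2}+\frac{K^2LJ}{s}\Big)=O\Big(\frac{K^3L^2}{s^2}\Big).$$

The learning period tests $O(K\sqrt T)$ candidates in expectation, at $J=O(L/s)$ queries each. The accepted candidates then provide at least $T$ unqueried good pairs. ∎

### B.4 Proof of Theorem 7

We may assume $K\le T$. Take $J=\lceil C_0L\rceil$ for a large constant $C_0=C_0(p,q)\ge70/s$. Query all pairs between two sets of $8KJ$ fresh agents. Choose the densest $J\times J$ sub-block, and let its rows be the core.

Except with probability

$$2e^{-J}+2(8KJ)^{2J}e^{-J^2\Delta^2/32}\le1/T,$$

both sets contain $J$ members of cluster 1, and every sub-block has density within $\Delta/8$ of its mean given the labels. The chosen block then has mean density at least $p-\Delta/4$, so at least $3/4$ of its pairs are good.

Let $x_i$ and $y_i$ be the fractions of its rows and columns in cluster $i$. Then $\max_i x_i\ge\sum_i x_iy_i\ge3/4$. The analysis of the learning period in Appendix B.3 now applies, and the initial block costs $O(K^2L^2)$ queries. ∎

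### B.5 Proof of Theorem 8

Running copies of the strategy on disjoint sets of agents preserves its expected fraction of good queries. We may therefore assume $K^{3-\varepsilon}/2\le T\le K^{3-\varepsilon}$. Put

$$M=1+\frac{\eta K}{1-\eta},\qquad \alpha=\varepsilon/10.$$

Then $K^{1-\varepsilon/6}\le M\le K+1$ and $T\le M^{3-5\alpha}$. Take $D$, $X$ and $H$ as in Section 5.

**Embedding one cluster.** Given query access to $P$, simulate Definition 1 as follows. Independently, with probability $\eta+(1-\eta)/K$, identify each agent with the corresponding agent of $P$. Otherwise give it a uniform label in $\{2,\dots,K\}$. Forward queries between two identified agents to $P$, and sample all other answers directly.

Regard special identified agents as cluster 1 and the other identified agents as unaffiliated. The simulation is then exact and efficient.

**Queries between non-heavy agents.** Let $Z_i$ count the queries inside cluster $i$ whose ends each take part in fewer than $D$ queries overall. Such ends are also non-heavy in the forwarded run. Thus $Z_1<X$ unless $\tau_r<\infty$. Theorem 4 with $r=\lceil3/\alpha\rceil$ gives

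$$\mathbb EZ_1\le X+O(TM^{-3})=O(K).$$

By symmetry of the labels, $\sum_i\mathbb EZ_i=O(K^2)$.

**Queries touching heavy agents.** There are at most $H=O(K^{1-\alpha})$ heavy agents. Since queries are distinct, each takes part in no more good queries than the size of the largest cluster among the $2T$ agents. As $T\ge K^{5/2}/2$, a Chernoff bound shows that this size has expectation $O(T/K)$.

The expected number of good queries is therefore

$$O(K^2)+O(TK^{-\alpha})=O(TK^{-\varepsilon/10}).\qquad∎$$
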